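\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ALCHIQ}{\ensuremath{\mathcal{ALCHIQ}}}
\newcommand{\RIQ}{\ensuremath{\mathcal{RIQ}}}
\newcommand{\SROIQ}{\ensuremath{\mathcal{SROIQ}}}
\newcommand{\SROIQB}{\ensuremath{\mathcal{SROIQB}}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\al}[3]{{\geq}#1\,#2.#3}
\newcommand{\am}[3]{{\leq}#1\,#2.#3}
\newcommand{\ex}[3]{{=}#1\,#2.#3}
\newcommand{\cnt}[2]{\langle #1\rangle #2}
\newcommand{\rl}[1]{\textsf{#1}}
\newcommand{\Rol}{\mathsf{Rol}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Cone}{\mathsf{Cone}}
\newcommand{\frc}{\mathsf{forced}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\gives}{\;\;/\;\;}

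\title{Capturing the Consequences of \ALCHIQ{} in \ALCHIQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first consequence-based calculi for description logics (DLs) derived
nothing but DL axioms. Their extensions to \ALCHIQ{} derive first-order clauses
with equality instead, and it has been argued that DL axioms cannot capture the
required consequences. In this paper we determine to what extent this is so. We
present a finite set of rules that derive only \ALCHIQ{} axioms, need no fresh
symbols, and are complete for concept inclusions. Derivations can be computed
in exponential time even if numbers are coded in binary, and one further rule
gives completeness, without this time bound, for role chains. The derived
concepts must, however, be deeply nested: sound inferences that use a bounded
number of role inclusions are incomplete at every bounded depth. Moreover, once
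nominals or role disjointness are added, no finite set of sound rules is
complete, even if it may derive arbitrary \SROIQ{} axioms. Completeness for
\SROIQ{} is regained if number restrictions may contain Boolean combinations of
simple roles and the identity.
\end{abstract}

\section{Introduction}

An ontology written in a \emph{description logic} (DL) is a set of axioms about
concepts and roles, and the main task of a reasoner is to find the concept
inclusions that these axioms entail. For \ALCHIQ, which provides the Boolean
connectives, role inclusions, inverse roles, and counting, this task is
\textsc{ExpTime}-complete (Tobies 2001). Adding role chains, nominals, and
several further kinds of role axioms leads to \SROIQ{} (Horrocks, Kutz, and
Sattler 2006), the logic behind OWL~2~DL.

\emph{Consequence-based calculi} solve this task by deriving entailed
statements. The calculi for $\mathcal{EL}$ (Baader, Brandt, and Lutz 2005),
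Horn-$\mathcal{SHIQ}$ (Kazakov 2009), $\mathcal{ALCH}$ (Siman\v{c}\'{\i}k,
Kazakov, and Horrocks 2011), and $\mathcal{ALCI}$ (Siman\v{c}\'{\i}k, Motik,
and Horrocks 2014) derive DL axioms without nested quantifiers, so a run is a
proof written in the language of the ontology. Bate et al.\ (2016) gave up this
property when they extended the approach to \ALCHIQ{} and, by eliminating role
chains, to $\mathcal{SRIQ}$. They argued that disjunction and counting together
produce intermediate consequences that DLs cannot capture, and they used
clauses with function symbols and equality instead. The later calculi for
\SROIQ{} keep this design and also introduce new nominals (Tena Cucala, Cuenca
Grau, and Horrocks 2018; 2021). The argument is informal, and it leaves a basic
question open: is the first-order machinery a feature of these calculi, or is
an expressive DL unable to express its own proofs?

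In Section~\ref{sec:calculus} we show that the machinery can be avoided. We
give a finite set of rules that derive only \ALCHIQ{} axioms over the input
signature, and that derive every entailed concept inclusion. Only one of the
rules is new. Derivations can be computed in exponential time even if numbers
are coded in binary, whereas the clauses of Bate et al.\ represent numbers in
unary. With one more rule, the calculus is complete for role chains, regular or
not.

In Section~\ref{sec:limits} we show that the intuition of Bate et al.\ is
nevertheless right in two precise senses. First, the nesting depth of derived
concepts cannot be bounded by a constant, so the shallow axioms of the earlier
calculi do not suffice for \ALCHIQ. If $h$ is the number of role names and role
inclusions, then depth $O(h)$ suffices for inputs of depth one, and every
calculus needs depth $\Omega(\sqrt{h})$ on some of them. Second, adding either
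nominals or role disjointness rules out a complete calculus altogether. Thus,
no finite set of sound rules over \SROIQ{} axioms proves all entailments of
\SROIQ. These lower bounds concern inferences whose conclusions follow from
their premises; they do not cover steps that define fresh symbols. Finally, we
give a complete calculus for \SROIQ{} in a DL with Boolean operators on roles.

The closest earlier results are the axiomatisations of graded modal logic (Fine
1972; De Caro 1988), from which our counting rules come. Koopmann and Schmidt
(2014) gave a calculus for $\mathcal{SHQ}$ that derives DL clauses; it uses
fresh concept names and has no inverse roles. The sequent calculus for \RIQ{}
by Lyon and Karge (2024) uses labels for domain elements and equalities between
them. We know of no earlier calculus that handles counting, inverse roles, and
role inclusions together within the input logic. Our lower bounds follow the
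pattern of the non-axiomatisability proofs by Casanova, Fagin, and
Papadimitriou (1984) and Pratt-Hartmann (2009): we exhibit a set of axioms that
is closed under small inferences but not under entailment.

\section{Preliminaries}

\textbf{Description Logics.\ } Each role name is declared to be \emph{simple}
or \emph{non-simple}. A \emph{role} is a role name or its inverse; it is simple
if its name is, and we identify $(R^-)^-$ with $R$. The \emph{concepts} of
\RIQ{} are built from $\top$ and concept names using $\neg C$, $C \sqcap D$,
and $\al{n}{R}{C}$, where $n \geq 0$ and $R$ is simple if $n \geq 2$. We use
$\bot$, $\sqcup$, $\exists R.C$, $\forall R.C$, $\am{n}{R}{C}$, and
$\ex{n}{R}{C}$ as the usual abbreviations. The \emph{depth} of a concept is the
nesting depth of its number restrictions. An \emph{axiom} is
\begin{itemize}
\item a \emph{concept inclusion} $C \sub D$,
\item a \emph{role inclusion} $R \sub S$, where $R$ is simple if $S$ is, or
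\item a \emph{chain axiom} $R_1 \circ R_2 \sub S$, where $S$ is non-simple.
\end{itemize}
An \emph{ontology} is a finite set of axioms, and entailment $\On \models
\alpha$ has its standard first-order meaning. We impose no regularity
condition, so longer chains can be split using auxiliary roles. \ALCHIQ{} is
\RIQ{} without chain axioms; its usual form is obtained by declaring all roles
simple.

\SROIQ{} adds nominals $\{o\}$, concepts $\exists U.C$ for the universal role
$U$, and reflexivity axioms. For simple roles, it also adds concepts $\exists
R.\mathsf{Self}$, disjointness axioms $\mathsf{Dis}(R,S)$, and asymmetry and
irreflexivity axioms. Assertions are written using nominals. All axioms other
than concept inclusions are \emph{role axioms}, and they do not contain $U$.

\smallskip\noindent
\textbf{Calculi.\ } A \emph{rule} $\alpha_1, \dots, \alpha_n \,/\, \alpha$
consists of axioms that may contain variables for concepts, roles, individuals,
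and numbers, together with an arbitrary condition on the numbers. Its
\emph{instances} are the well-formed results of substituting for the variables.
A rule is \emph{sound} if, in each instance, the premises entail the
conclusion. A \emph{calculus} is a finite set of sound rules. A
\emph{derivation} from $\On$ is a sequence of axioms, each of which is in $\On$
or is obtained from earlier ones by an instance of a rule. A calculus is
\emph{complete} for a DL if it derives, from each ontology of the DL, each
entailed concept inclusion of the DL.

Two of our lower bounds hold for a more liberal notion. A
\emph{$k$-derivation} from $\On$ is a sequence of axioms, each of which is in
$\On$ or is entailed by a set of earlier ones that contains at most $k$ role
axioms. A single step can thus perform arbitrary reasoning with any number of
concept inclusions. For each calculus there is a $k$ such that all of its
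derivations are $k$-derivations.

\section{Motivation}

In Section~\ref{sec:why} we revisit the example that motivated the use of
equality. In Section~\ref{sec:notions} we identify the information that
concepts cannot express, and in Section~\ref{sec:counts} we explain why a proof
can do without it.

\subsection{Why Derive Only Axioms?}\label{sec:why}

Tools that explain an entailment break it into small steps between axioms
(Horridge, Parsia, and Sattler 2010; Alrabbaa et al.\ 2020), since axioms are
what the authors of an ontology can read. A complete calculus guarantees that a
fixed repertoire of steps is always enough.

Bate et al.\ illustrate the need for equality using the following ontology,
which entails $B_0 \sub B_4$:
\[
B_0 \sub \exists S^-.B_1, \quad B_1 \sub \exists S.B_i, \quad B_i \sub B_4
\;\; (i = 2,3), \quad B_2 \sqcap B_3 \sub \bot, \quad B_1 \sub \am{2}{S}{\top}.
\]
Their calculus derives a clause saying that two of three particular neighbours
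of an element are equal. This clause is not a DL axiom, but the entailment can
be proved without it. We first derive $B_1 \sub \al{2}{S}{B_4}$, then $B_1 \sub
\neg\exists S.\neg B_4$, then $\neg B_4 \sub \neg\exists S^-.B_1$, and finally
$B_0 \sub B_4$.

\subsection{Basic Notions}\label{sec:notions}

A more serious obstacle appears with role inclusions. Call the set of roles
connecting $x$ to $y$ the \emph{label} of the edge $(x,y)$. A concept can say
how many $R$-neighbours $x$ has in a concept $D$, for each $R$ separately. It
thus sees only the sum of the labels, which we call a \emph{vector}. For
example, let $R_1 \sub S$ and $R_2 \sub S$, and let $x$ have two
$S$-neighbours, one $R_1$-neighbour, and one $R_2$-neighbour. The labels are
then either $\{S,R_1\}$ and $\{S,R_2\}$, or $\{S,R_1,R_2\}$ and $\{S\}$. Unless
some concept separates the two neighbours, the counts at $x$ do not tell these
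cases apart. The difference can still matter, because the neighbours count the
same edges using inverse roles.

\subsection{Reasoning about Labels by Counting}\label{sec:counts}

A vector sometimes does reveal information about labels. If $R \sub S$ and $x$
has the same finite number of $R$- and $S$-neighbours in $D$, then each
$S$-edge from $x$ to $D$ is an $R$-edge. We say that the vector \emph{forces}
the \emph{constraint} $S \to R$. Similarly, a count of zero forces $S \to
\bot$. Our new rule passes a constraint $S \to R$ to the other end of the edge.

The key observation is that a vector reveals nothing else about a single label:
\emph{every} label that obeys the forced constraints occurs in some
decomposition of the vector. Hence, if the vectors at the two ends of an edge
force nothing beyond the constraints that both already obey, then each end can
accommodate whichever label the other one picks. A proof therefore need not
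identify the label. It only needs to exchange constraints until no new ones
arise.

\section{Formalising the Calculus}\label{sec:calculus}

In this section we present the calculus and outline its completeness proof. The
appendix contains full proofs of all theorems.

\subsection{Definitions}

Table~\ref{tab:rules} shows the rules. The \rl{Prop} rules say that concepts
form a pseudocomplemented semilattice in which double negation is the identity.
Such a semilattice is a Boolean algebra (Frink 1962), so these rules provide
all propositional reasoning. The \rl{Tight} rule is the one described in
Section~\ref{sec:counts}. The remaining rules are familiar from graded, tense,
and multimodal logics.

\begin{table}[tb]
\caption{Rules of the Calculus}\label{tab:rules}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
\rl{Prop} & $C \sub C \qquad C \sub \top \qquad C \sqcap D \sub C \qquad C \sqcap D \sub D \qquad \neg\neg C \sub C$ \\
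 & $C \sub D,\; D \sub D' \gives C \sub D' \qquad\quad C \sub D,\; C \sub D' \gives C \sub D \sqcap D'$ \\
 & $C \sqcap D \sub \bot \gives C \sub \neg D \qquad\quad C \sub \neg D \gives C \sqcap D \sub \bot$ \\
\hline
\rl{Base} & $\top \sub \al{0}{R}{C} \qquad \al{(m+n)}{R}{C} \sub \al{m}{R}{C} \qquad \exists R.\bot \sub \bot$ \\
\rl{Mono} & $C \sub D \gives \al{n}{R}{C} \sub \al{n}{R}{D}$ \\
\rl{Add} & $\al{m}{R}{(C \sqcap D)} \sqcap \al{n}{R}{(C \sqcap \neg D)} \sub \al{(m+n)}{R}{C}$ \\
 & $\am{m}{R}{(C \sqcap D)} \sqcap \am{n}{R}{(C \sqcap \neg D)} \sub \am{(m+n)}{R}{C}$ \\
\rl{Inv} & $C \sub \neg\exists R.D \gives D \sub \neg\exists R^-.C$ \\
\hline
\rl{Sub} & $R \sub S \gives R^- \sub S^- \qquad\quad R \sub S \gives \al{n}{R}{C} \sub \al{n}{S}{C}$ \\
\rl{Tight} & $R \sub S,\;\; C \sub \al{m}{R}{D} \sqcap \am{m}{S}{D} \gives D \sqcap \al{n}{S^-}{C} \sub \al{n}{R^-}{C}$ \\
\rl{Chain} & $R_1 \circ R_2 \sub S \gives \exists R_1.\exists R_2.C \sub \exists S.C$ \\
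\hline
\end{tabular}
\end{table}

\begin{theorem}[Soundness]\label{thm:sound}
The rules in Table~\ref{tab:rules} are sound.
\end{theorem}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\On$ be a \RIQ{} ontology and let $\alpha$ be a \RIQ{} concept inclusion
such that $\On \models \alpha$. Then the rules in Table~\ref{tab:rules} derive
$\alpha$ from $\On$, using only \RIQ{} axioms over the names in $\On$ and
$\alpha$. If $\On$ has no chain axioms, then the derivation can be chosen as
follows.
\begin{enumerate}
\item It is computable in time exponential in the size of $\On$ and $\alpha$,
with numbers coded in binary.
\item Its concepts have depth at most $d + 2(r+s) + 2$, where $d$ is the
maximal depth, $r$ is the number of role names, and $s$ is the number of role
inclusions in $\On$ and $\alpha$.
\end{enumerate}
\end{theorem}

\subsection{An Outline of the Completeness Proof}

Chain axioms are handled by compactness, so we assume that $\On$ has none. We
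start from a type elimination procedure in the style of Pratt (1979). A
\emph{link} consists of two types and a label, and the procedure deletes a link
when the remaining links cannot complete it to a legal neighbourhood. The fact
that a link has been deleted is not a DL axiom, so we cannot simulate this
procedure directly.

For each pair of types we therefore build a \emph{refinement tree}. A node
$(C,D,E)$ stands for the edges from $C$ to $D$, and $E$ is a set of constraints
that these edges are known to obey. The children of the node split $C$ by the
vector of an element towards $D$, and they split $D$ by the vector towards $C$.
This resembles colour refinement (Immerman and Lander 1990), which need not
stabilise after any bounded number of rounds. We stop much earlier, as soon as
a round forces no new constraint. Thus, the trees have linear height and
exponential size.

We record the deletion of a link by deriving $C \sub \bot$ or $D \sub \bot$ for
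each leaf $(C,D,E)$ whose constraints allow the label of the link. These axioms
can be derived because the vectors at such a leaf could be decomposed using the
deleted label. They are also all that later steps need: by adding up counts
from the leaves to the root, we can derive that each vector is a sum of labels
of remaining links.

\section{Limits of the Approach}\label{sec:limits}

\subsection{Deep Nesting Is Unavoidable}

The concepts in a refinement tree are much deeper than those derived by the
earlier calculi. The next theorem shows that this is not a defect of our rules.

\begin{theorem}\label{thm:depth}
For all $k \geq 2$ and $d \geq 0$, there is an inconsistent \ALCHIQ{} ontology
of depth one such that each $k$-derivation of $\top \sub \bot$ from it that
consists of \ALCHIQ{} axioms contains a concept of depth at least $d+2$. The
ontology has $O(k+d^2)$ role names and role inclusions, and its size is
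polynomial in $k$ and $d$ with numbers coded in unary.
\end{theorem}

For $d = 0$, the ontology describes a single edge whose label must contain an
even number of $k+1$ given roles according to one end, and an odd number
according to the other. No inference sees all of these roles at once, and
concepts of depth one cannot relate the two ends. We then repeatedly attach
auxiliary neighbours that make the counts of the existing elements uniform.
Each round preserves inconsistency and hides the original label one level
deeper.

\subsection{Role Disjointness and Nominals}

For the following two extensions, no amount of nesting helps.

\begin{theorem}\label{thm:impossible}
Let derivations contain arbitrary \SROIQ{} axioms.
\begin{enumerate}
\item For each $k$, there is an ontology in $\mathcal{ALCHQ}$ with one role
disjointness axiom that entails $A \sub \bot$, but has no $k$-derivation of it.
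\item For each calculus, there is an inconsistent $\mathcal{ALCOIQ}$ ontology
from which the calculus does not derive $\top \sub \bot$.
\end{enumerate}
In particular, no calculus over \SROIQ{} axioms is complete for
$\mathcal{SHOIQ}$, for \ALCHIQ{} with role disjointness, or for \SROIQ.
\end{theorem}

In the first case, the missing consequence is that two roles lead to the same
neighbour. In the second case, it is that a concept has at most one instance.

\subsection{Extending the Calculus to \SROIQ}

Both missing consequences can be stated in a DL with Boolean operators on
roles, similar to those of Rudolph, Kr\"otzsch, and Hitzler (2008). Let
\SROIQB{} extend \RIQ{} with nominals and treat each Boolean combination of
simple roles and the identity relation $\id$ as a simple role. The inverse of a
combination is obtained by inverting its roles. We let $U = \neg(\id \sqcap
\neg\id)$, so $\al{n}{U}{C}$ says that $C$ has at least $n$ instances. This
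logic contains \SROIQ: we write $\exists R.\mathsf{Self}$ as $\exists(R \sqcap
\id).\top$, and the additional role axioms as $R \sub \neg S$, $R \sub \neg
R^-$, $R \sub \neg\id$, and $\id \sub R$.

\begin{table}[tb]
\caption{Additional Rules for \SROIQB}\label{tab:more}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
\rl{RProp} & the \rl{Prop} rules for simple roles, with $U$ for $\top$; and $\exists(\neg U).\top \sub \bot$ \\
\rl{RAdd} & $\al{m}{(R \sqcap S)}{C} \sqcap \al{n}{(R \sqcap \neg S)}{C} \sub \al{(m+n)}{R}{C}$, and the same with $\leq$ \\
\rl{Id} & $C \sub \exists\id.C \qquad \exists\id.C \sub C \qquad \top \sub \am{1}{\id}{\top} \qquad R \sqcap \id \sub R^-$ \\
\rl{Univ} & $\exists R.C \sub \exists U.C \qquad \exists U.(\al{n}{U}{C}) \sub \al{n}{U}{C} \qquad \top \sub \ex{1}{U}{\{o\}}$ \\
\hline
\rl{Double} & $C \sub \al{m}{R}{D},\; D \sub \am{n}{R^-}{C} \gives \al{a}{U}{C} \sqcap \am{b}{U}{D} \sub \bot$ \quad if $am > bn$ \\
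\rl{Cover} & $C \sub \am{m}{(\neg R)}{D},\; D \sub \am{n}{R^-}{C} \gives \al{(n+1)}{U}{C} \sub \am{(n+1)m}{U}{D}$ \\
\rl{Parity} & $\forall U.\bigl(\neg C \sqcup \ex{m}{(R \sqcap R^- \sqcap \neg\id)}{C}\bigr) \sqcap \ex{a}{U}{C} \sub \bot$ \quad if $am$ is odd \\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:boolean}
The rules in Tables~\ref{tab:rules} and~\ref{tab:more} form a complete calculus
for \SROIQB.
\end{theorem}

The proof builds a canonical model and gives no bound on the size of
derivations.

\section{Conclusion and Future Work}

We have shown that the consequences needed for reasoning in \ALCHIQ{} can be
expressed in \ALCHIQ{} itself, within the optimal exponential time bound. The
price is nesting, which no calculus can bound by a constant. With nominals or
role disjointness, a complete calculus exists only in a language that goes
beyond \SROIQ.

Our derivations are built by a procedure that enumerates all types, so we make
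no claim about their practical efficiency. It is open whether each run of the
calculus by Bate et al.\ can be translated into a derivation that is only
polynomially larger; such a translation would let existing reasoners explain
their results using axioms. It also remains to close the gap between the bounds
$\Omega(\sqrt{h})$ and $O(h)$ on the depth.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alrabbaa, C.; Baader, F.; Borgwardt, S.; Koopmann, P.; and Kovtunova, A. 2020.
Finding small proofs for description logic entailments: Theory and practice. In
\emph{Proc.\ LPAR}.

Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope.
In \emph{Proc.\ IJCAI}.

Bate, A.; Motik, B.; Cuenca Grau, B.; Siman\v{c}\'{\i}k, F.; and Horrocks, I.
2016. Extending consequence-based reasoning to $\mathcal{SRIQ}$. In
\emph{Proc.\ KR}.

Casanova, M.~A.; Fagin, R.; and Papadimitriou, C.~H. 1984. Inclusion
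dependencies and their interaction with functional dependencies. \emph{J.
Comput.\ Syst.\ Sci.} 28(1).

De Caro, F. 1988. Graded modalities, II (canonical models). \emph{Studia
Logica} 47(1).

Fine, K. 1972. In so many possible worlds. \emph{Notre Dame J. Formal Logic}
13(4).

Frink, O. 1962. Pseudo-complements in semi-lattices. \emph{Duke Math.\ J.} 29.

Horridge, M.; Parsia, B.; and Sattler, U. 2010. Justification oriented proofs
in OWL. In \emph{Proc.\ ISWC}.

Horrocks, I.; Kutz, O.; and Sattler, U. 2006. The even more irresistible
\SROIQ. In \emph{Proc.\ KR}.

Immerman, N., and Lander, E. 1990. Describing graphs: A first-order approach to
graph canonization. In \emph{Complexity Theory Retrospective}. Springer.

Kazakov, Y. 2009. Consequence-driven reasoning for Horn $\mathcal{SHIQ}$
ontologies. In \emph{Proc.\ IJCAI}.

Koopmann, P., and Schmidt, R.~A. 2014. Count and forget: Uniform interpolation
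of $\mathcal{SHQ}$-ontologies. In \emph{Proc.\ IJCAR}.

Lyon, T.~S., and Karge, J. 2024. Constructive interpolation and concept-based
Beth definability for description logics via sequents. In \emph{Proc.\ IJCAI}.

Otto, M. 1997. Canonization for two variables and puzzles on the square.
\emph{Ann.\ Pure Appl.\ Logic} 85(3).

Pratt, V.~R. 1979. Models of program logics. In \emph{Proc.\ FOCS}.

Pratt-Hartmann, I. 2009. No syllogisms for the numerical syllogistic. In
\emph{Languages: From Formal to Natural}. Springer.

Rudolph, S.; Kr\"otzsch, M.; and Hitzler, P. 2008. Cheap Boolean role
constructors for description logics. In \emph{Proc.\ JELIA}.

Siman\v{c}\'{\i}k, F.; Kazakov, Y.; and Horrocks, I. 2011. Consequence-based
reasoning beyond Horn ontologies. In \emph{Proc.\ IJCAI}.

Siman\v{c}\'{\i}k, F.; Motik, B.; and Horrocks, I. 2014. Consequence-based and
fixed-parameter tractable reasoning in description logics. \emph{Artif.\
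Intell.} 209.

Tena Cucala, D.; Cuenca Grau, B.; and Horrocks, I. 2018. Consequence-based
reasoning for description logics with disjunction, inverse roles, number
restrictions, and nominals. In \emph{Proc.\ IJCAI}. arXiv:1805.01396.

Tena Cucala, D.; Cuenca Grau, B.; and Horrocks, I. 2021. Pay-as-you-go
consequence-based reasoning for the description logic \SROIQ. \emph{Artif.\
Intell.} 298.

Tobies, S. 2001. \emph{Complexity Results and Practical Algorithms for Logics
in Knowledge Representation}. Ph.D. thesis, RWTH Aachen.
\par}

\appendix

\section{Proof of Theorem~\ref{thm:sound}}

Soundness of all rules but \rl{Tight} is immediate from the semantics. Consider
a model of the premises of \rl{Tight} and an element $x$ of $C$. The
$R$-neighbours of $x$ in $D$ form a subset of its $S$-neighbours in $D$. The
former set has at least $m$ elements and the latter has at most $m$, so the
sets are equal. Hence, for each $y$ in $D$, each $S^-$-neighbour of $y$ in $C$
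is an $R^-$-neighbour of $y$, which gives the conclusion. \qed

\section{Proof of Theorem~\ref{thm:complete}}

Fix $\On$ and $\alpha = (C_0 \sub D_0)$ with $\On \models \alpha$. Until
Section~\ref{app:chains}, we assume that $\On$ has no chain axioms. Using
\rl{Sub}, we add $R^- \sub S^-$ to $\On$ for each $R \sub S \in \On$. Let
$\Rol$ contain the role names in $\On$ and $\alpha$ and their inverses, let
$\cl$ contain their subconcepts, and let $N \geq 1$ be least such that no
number in them exceeds $N$. `Exponential' means at most $2^{p(n)}$, where $p$
is a fixed polynomial and $n$ is the size of the input with numbers in binary.

We use the \rl{Prop} rules tacitly. Each fixed Boolean law takes a constant
number of steps. Hence, case distinctions and distributing a conjunction over
two disjunctions take polynomially many steps in the number of disjuncts.

\subsection{Vectors and Labels}

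Let $N_R = N$ if $R$ is simple, and $N_R = 0$ otherwise. A \emph{vector} $v$
assigns to each $R \in \Rol$ a value in $\{0, \dots, N_R, \infty\}$. Vectors
are added componentwise, and a result above $N_R$ is replaced by $\infty$. Sets
of vectors are added elementwise. We write $\ex{\infty}{R}{D}$ for
$\al{(N_R+1)}{R}{D}$. For a vector $v$, the concept $\cnt{v}{D}$ is the
conjunction of $\ex{v(R)}{R}{D}$ over all $R \in \Rol$; and for a set of
vectors $V$, the concept $\cnt{V}{D}$ is the disjunction of $\cnt{v}{D}$ over
all $v \in V$. By the choice of $N_R$, these concepts are well formed. By
\rl{Base}, the concepts $\cnt{v}{D}$ for a fixed $D$ are provably disjoint and
provably cover $\top$.

\begin{lemma}\label{lem:add}
Assume we have derived that $D_1, \dots, D_t$ are pairwise disjoint, that their
disjunction is equivalent to $D$, and that $C \sub \cnt{V_i}{D_i}$ for each
$i$. Then we can derive $C \sub \cnt{V_1 + \dots + V_t}{D}$ in a number of
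steps polynomial in $t$, $|\Rol|$, and the number of vectors.
\end{lemma}

\begin{proof}
For provably disjoint $X$ and $Y$, we can derive
\begin{equation}\label{eq:add}
\ex{a}{R}{X} \sqcap \ex{b}{R}{Y} \sub \ex{(a+b)}{R}{(X \sqcup Y)}
\end{equation}
in a constant number of steps. If $a$ or $b$ is $\infty$, we use \rl{Mono}.
Otherwise, we use \rl{Mono} and \rl{Add}, followed by \rl{Base} if the sum
exceeds $N_R$. Applying \eqref{eq:add} to each role and each pair of vectors,
we derive $C \sub \cnt{V_1 + \dots + V_i}{(D_1 \sqcup \dots \sqcup D_i)}$ for
$i = 1, \dots, t$ in turn. We finish using \rl{Mono}.
\end{proof}

\begin{definition}
A \emph{label} is a nonempty set $F \subseteq \Rol$ such that $R \in F$ and $R
\sub S \in \On$ imply $S \in F$. In sums, a label stands for its characteristic
function. A vector $v$ is \emph{monotone} if $v(R) \leq v(S)$ for each $R \sub
S \in \On$. There are two kinds of \emph{constraints}.
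\begin{itemize}
\item $S \to R$, for $R \sub S \in \On$ with $S$ simple. A label $F$
\emph{obeys} it if $S \in F$ implies $R \in F$. A vector $v$ \emph{obeys} it if
$v(S) \leq v(R)$, and \emph{forces} it if $v(S) = v(R) < \infty$.
\item $S \to \bot$, for $S \in \Rol$. A label $F$ obeys it if $S \notin F$. A
vector $v$ obeys and forces it if $v(S) = 0$.
\end{itemize}
The set of constraints forced by $v$ is $\frc(v)$. For a set of constraints
$E$, a vector is \emph{$E$-admissible} if it is monotone and obeys $E$. We
obtain $F^-$ and $E^-$ by inverting all roles.
\end{definition}

There are at most $2(r+s)$ constraints.

\begin{lemma}\label{lem:decompose}
Let $v$ be an $E$-admissible vector.
\begin{enumerate}
\item Vector $v$ is a (possibly empty) sum of labels that obey $E$.
\item If a label $F$ obeys $E \cup \frc(v)$, then $v = F + u$ for some
$E$-admissible vector $u$.
\end{enumerate}
\end{lemma}

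\begin{proof}
For the first claim, take the nonempty sets among $\{R \mid v(R) \geq i\}$ for
$1 \leq i \leq N+1$. They are labels since $v$ is monotone, they obey $E$ since
$v$ does, and their sum is $v$.

For the second claim, obtain $u$ from $v$ by subtracting one at each role in
$F$, where $\infty - 1 = \infty$. If $v(S) = 0$, then $v$ forces $S \to \bot$
and so $S \notin F$; thus, $u$ is a vector and $v = F + u$. Assume that $u(R) >
u(S)$ for some $R \sub S \in \On$. Since $v$ is monotone, this requires $S \in
F$, $R \notin F$, and $0 < v(R) = v(S) < \infty$. But then $S$ is simple and
$v$ forces $S \to R$, which $F$ violates. Hence, $u$ is monotone. For $S \to R
\in E$, we have $v(R) = v(S)$, and $F$ contains both roles or neither, so $u(R)
= u(S)$. For $S \to \bot \in E$, we have $u(S) = 0$.
\end{proof}

\subsection{Eliminating Links}

A \emph{type} is a subset $\tau$ of $\cl$ that, read as a truth assignment,
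respects $\top$, $\neg$, $\sqcap$, and the concept inclusions of $\On$. Let
$\hat\tau$ be the conjunction of the concepts in $\tau$ and the negations of
those in $\cl \setminus \tau$. Exponentially many propositional steps derive
that the concepts $\hat\tau$ are pairwise disjoint and cover $\top$, and that
each $B \in \cl$ is equivalent to the disjunction of all $\hat\tau$ with $B \in
\tau$.

A \emph{link} is a triple $(\tau,F,\pi)$ where $\tau$ and $\pi$ are types and
$F$ is a label; its \emph{reverse} is $(\pi,F^-,\tau)$. We maintain a set of
\emph{live} links, which initially contains all links. Let $\Cone(\tau,\pi)$ be
the set of all finite sums, with repetitions, of labels $F$ for which
$(\tau,F,\pi)$ is live. This set contains the zero vector and is closed under
addition.

A family $(u_\rho)$ of vectors, indexed by all types $\rho$, \emph{fits} $\tau$
if, for each $\al{n}{R}{B} \in \cl$,
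\[
\al{n}{R}{B} \in \tau \quad\text{if and only if}\quad
\textstyle\sum_{\rho \ni B} u_\rho(R) \geq n.
\]
A \emph{star} for $\tau$ is a family that fits $\tau$ and satisfies $u_\rho \in
\Cone(\tau,\rho)$ for each $\rho$. A live link $(\tau,F,\pi)$ is
\emph{supported} if some star for $\tau$ satisfies $u_\pi \in F +
\Cone(\tau,\pi)$. As long as some live link is not supported, we delete it and
its reverse.

\begin{lemma}\label{lem:model}
If all live links are supported and $\tau$ has a star, then $\hat\tau$ has an
instance in a model of $\On$.
\end{lemma}

\begin{proof}
Writing its vectors as sums of labels turns a star into a finite multiset of
live links. We build a tree whose root has type $\tau$ and carries such a
multiset. For each occurrence of a link $(\tau',F,\pi)$ in the multiset of a
node, we add a child of type $\pi$, connected to the node by exactly the roles
in $F$. The reverse link is live and hence supported, so we can give the child
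a multiset that contains the reverse link. One occurrence of this link is
represented by the parent and produces no child.

Concept names are interpreted according to the types. The neighbours of each
node correspond one-to-one to its multiset, so induction on concepts shows that
a node satisfies $B \in \cl$ exactly if $B$ is in its type. Thus, the concept
inclusions of $\On$ hold. The role inclusions hold by the definition of labels.
\end{proof}

\begin{lemma}\label{lem:fit}
Assume we have derived $C \sub \hat\tau$ and $C \sub \cnt{V_\rho}{\hat\rho}$
for each type $\rho$. We can check in exponential time whether some family with
all $u_\rho \in V_\rho$ fits $\tau$. If none does, we can derive $C \sub \bot$
in exponentially many steps.
\end{lemma}

\begin{proof}
Enumerate the types as $\rho_1, \dots, \rho_t$. Let $P$ be the set of pairs
$(R,B)$ such that $\al{n}{R}{B} \in \cl$ for some $n$, and let $B_i$ be the
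disjunction of all $\hat\rho_j$ with $j \leq i$ and $B \in \rho_j$. Each choice
of $u_{\rho_1}, \dots, u_{\rho_i}$ from the given sets yields the function $z$
on $P$ with $z(R,B) = \sum_{j \leq i,\, B \in \rho_j} u_{\rho_j}(R)$. Let $Z_i$
be the set of these functions. It has at most $(N+2)^{|P|}$ elements and can be
computed from $Z_{i-1}$, and $Z_t$ determines whether some family fits $\tau$.

For $i = 0, \dots, t$, we derive that $C$ is included in the disjunction over
$z \in Z_i$ of the conjunction over $(R,B) \in P$ of $\ex{z(R,B)}{R}{B_i}$. For
$i = 0$ we use \rl{Base}, and for the step we use \eqref{eq:add}. By \rl{Mono},
we can then replace $B_t$ with $B$. If no family fits $\tau$, each disjunct
contradicts a conjunct of $\hat\tau$ by \rl{Base}.
\end{proof}

\subsection{Refinement Trees}

\begin{definition}
The \emph{refinement tree} $T(\tau,\pi)$ has the root
$(\hat\tau,\hat\pi,\emptyset)$, which is an inner node. For each pair of
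vectors $(v,w)$, an inner node $(C,D,E)$ has the child
\[
\bigl(\; C \sqcap \cnt{v}{D},\;\; D \sqcap \cnt{w}{C},\;\;
E \cup \frc(v) \cup \frc(w)^- \;\bigr).
\]
The child is a leaf if its third component equals $E$, and it is an inner node
otherwise.
\end{definition}

Each tree has height at most $2(r+s)+1$. The map $(C,D,E) \mapsto (D,C,E^-)$ is
an isomorphism from $T(\tau,\pi)$ to $T(\pi,\tau)$, and we call the image of a
node its \emph{mirror}.

\begin{lemma}\label{lem:admissible}
If $(C,D,E)$ is a node and $v$ is not $E$-admissible, then we can derive $C
\sqcap \cnt{v}{D} \sub \bot$ in polynomially many steps.
\end{lemma}

\begin{proof}
If $v(R) > v(S)$ for some $R \sub S \in \On$, we use \rl{Sub} with $n = v(S)+1$
and \rl{Base}. Otherwise, $v$ violates a constraint in $E$. This constraint was
added on passing from an ancestor $(C',D',E')$ to its child for some pair
$(v',w')$. Propositional steps give $C \sub C' \sqcap \cnt{v'}{D'}$ and $D \sub
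D' \sqcap \cnt{w'}{C'}$.

Assume that the constraint is $S \to \bot$. It suffices to derive $C \sub
\neg\exists S.D$. If $v'$ forces the constraint, we have $C \sub \neg\exists
S.D'$ and use \rl{Mono}. If $w'$ forces its inverse, we have $D \sub
\neg\exists S^-.C'$ and use \rl{Inv}.

Assume that the constraint is $S \to R$, and let $n = v(R)+1$. Since $v(S) \geq
n$, it suffices to derive $C \sqcap \al{n}{S}{D} \sub \al{n}{R}{D}$.
\begin{itemize}
\item If $w'$ forces $S^- \to R^-$, then we have $D \sub \al{m}{R^-}{C'} \sqcap
\am{m}{S^-}{C'}$ for some $m$. The \rl{Tight} rule gives $C' \sqcap
\al{n}{S}{D} \sub \al{n}{R}{D}$, which suffices.
\item If $v'$ forces $S \to R$, then we have $C \sub \al{m}{R}{D'} \sqcap
\am{m}{S}{D'}$ for some $m$. Let $X = C \sqcap \al{n}{S}{D} \sqcap
\am{(n-1)}{R}{D}$. If $n > m$, then \rl{Mono} and \rl{Base} give $X \sub \bot$.
Otherwise, \rl{Add} and \rl{Mono} give $X \sub \am{(m-n)}{S}{(D' \sqcap \neg
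D)}$, and \rl{Sub} gives the same axiom with $R$ for $S$. Using \rl{Add} again,
we obtain $X \sub \am{(m-1)}{R}{D'}$, and so $X \sub \bot$. \qedhere
\end{itemize}
\end{proof}

\subsection{Simulating the Elimination}

A leaf $(C,D,E)$ is \emph{closed} once we have derived $C \sub \bot$ or $D \sub
\bot$. Its mirror is then closed too, and we can derive $C \sub \cnt{0}{D}$
using \rl{Mono} and \rl{Base}. A node $(C,D,E)$ of $T(\tau,\pi)$ is
\emph{intact} if $(\tau,F,\pi)$ is live for each label $F$ that obeys $E$. We
maintain the following invariant, which holds initially since all links are
live.
\begin{equation}\tag{I}\label{eq:inv}
\text{Each leaf is intact or closed.}
\end{equation}

\begin{lemma}\label{lem:main}
Assume \eqref{eq:inv}. Let $(C,D,E)$ be an inner node of $T(\tau,\pi)$, and let
$V = \Cone(\tau,\pi)$.
\begin{enumerate}
\item We can derive $C \sub \cnt{V}{D}$.
\item If $(C^*,D^*,E^*)$ is a leaf below this node that is not closed, and if
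$F$ is a label that obeys $E^*$, then we can derive $C^* \sub \cnt{F+V}{D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both claims by induction from the leaves upwards. Let $C_v = C \sqcap
\cnt{v}{D}$ and $D_w = D \sqcap \cnt{w}{C}$. The concepts $C_v$ provably
partition $C$, and the concepts $D_w$ provably partition $D$. A leaf child has
the same constraints as the node. Hence, if the node is not intact, then all of
its leaf children are closed by \eqref{eq:inv}.

For the first claim, it suffices to derive $C_v \sub \cnt{V}{D}$ for each $v$.
By Lemma~\ref{lem:admissible}, we can assume that $v$ is $E$-admissible. If the
node is intact, then $v \in V$ by Lemma~\ref{lem:decompose}(1), and we are
done. Otherwise, we have
\begin{equation}\label{eq:children}
C_v \sub \cnt{V}{D_w} \quad\text{for each } w,
\end{equation}
by the induction hypothesis if the child for $(v,w)$ is inner, and by $0 \in V$
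if it is a closed leaf. Since $V + V = V$, Lemma~\ref{lem:add} gives $C_v \sub
\cnt{V}{D}$.

For the second claim, let the path to the leaf pass through the child for
$(v,w^*)$, so we have $C^* \sub C_v$. By Lemma~\ref{lem:admissible}, we can
again assume that $v$ is $E$-admissible. Label $F$ obeys $E \cup \frc(v)$ since
this set is contained in $E^*$. If the node is intact, the two parts of
Lemma~\ref{lem:decompose} give $v \in F + V$, and we are done. Otherwise, the
child for $(v,w^*)$ is inner, because the given leaf is not closed. The
induction hypothesis gives $C^* \sub \cnt{F+V}{D_{w^*}}$, and
\eqref{eq:children} covers all other $w$. Lemma~\ref{lem:add} then gives $C^*
\sub \cnt{F+V}{D}$.
\end{proof}

Now assume that \eqref{eq:inv} holds and that a link $(\tau,F,\pi)$ is about to
be deleted because it is not supported. Consider a leaf $(C^*,D^*,E^*)$ of
$T(\tau,\pi)$ that is not closed and such that $F$ obeys $E^*$. We have $C^*
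\sub \hat\tau$. Applying Lemma~\ref{lem:main} to the roots of the trees, we
derive
\[
C^* \sub \cnt{F + \Cone(\tau,\pi)}{\hat\pi} \quad\text{and}\quad
C^* \sub \cnt{\Cone(\tau,\rho)}{\hat\rho} \;\text{ for each } \rho \neq \pi.
\]
Since the link is not supported, no family chosen from these sets fits $\tau$.
Lemma~\ref{lem:fit} thus derives $C^* \sub \bot$, which closes the leaf and its
mirror. We do this for all such leaves. Deleting the link and its reverse
affects the intactness of no other leaf that is not already closed, so
\eqref{eq:inv} is preserved.

When the elimination stops, consider a type $\tau$ with $C_0 \in \tau$ and $D_0
\notin \tau$. Since $\On \models \alpha$, Lemma~\ref{lem:model} shows that
$\tau$ has no star. Lemmas~\ref{lem:main}(1) and~\ref{lem:fit} then derive
$\hat\tau \sub \bot$. Doing so for all such types yields $C_0 \sub D_0$.

It remains to check the bounds. There are exponentially many types, labels, and
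links, and at most $(N+2)^{2r}$ vectors. The trees have linear height, so they
have exponentially many nodes. Each level of a tree increases the length of the
concepts by a polynomial factor, so these concepts have exponential length.
Each set $\Cone(\tau,\pi)$ can be computed by closing under addition, and
support can be checked by Lemma~\ref{lem:fit}. Each deletion needs
exponentially many steps, each involving axioms of exponential length, so the
total time is exponential. Finally, the concepts at level $i$ of a tree have
depth at most $d+i$, and the derivation places at most one further number
restriction around Boolean combinations of them. This gives depth at most $d +
2(r+s) + 2$.

\subsection{Chain Axioms}\label{app:chains}

Now let $\On$ be arbitrary. Let $\On'$ be the infinite set obtained from $\On$
by replacing its chain axioms with all conclusions of \rl{Chain} over the names
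in $\On$ and $\alpha$. It suffices to show $\On' \models \alpha$: by
compactness, a finite subset of $\On'$ then entails $\alpha$, and the case
already proved applies.

Let $I$ be a model of $\On'$. For a role $R$, let $\overline{R}$ contain each
pair $(x,y)$ such that $y \in C^I$ implies $x \in (\exists R.C)^I$ for all
concepts $C$ over these names. Clearly, $R^I \subseteq \overline{R}$. Moreover,
$\overline{R^-}$ is the inverse of $\overline{R}$. Indeed, if $(x,y) \in
\overline{R}$ and $x \in C^I$, then $y$ cannot satisfy $\neg\exists R^-.C$,
since $x$ does not satisfy $\exists R.\neg\exists R^-.C$.

Obtain $J$ from $I$ by interpreting each non-simple role $S$ as $\overline{S}$.
Non-simple roles occur in number restrictions only with $n \leq 1$, so
induction shows that each concept has the same extension in $I$ and $J$. For
each role $R$, we have $R^J \subseteq \overline{R}$. For $R \sub S \in \On$, we
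have $\overline{R} \subseteq \overline{S}$. For $R_1 \circ R_2 \sub S \in \On$,
the conclusions of \rl{Chain} give $\overline{R_1} \circ \overline{R_2}
\subseteq \overline{S}$. Hence, $J$ is a model of $\On$, so $\alpha$ holds in
$J$ and therefore in $I$. \qed

\section{Proof of Theorem~\ref{thm:depth}}

\subsection{The Ontologies}

We define ontologies $\On_0, \On_1, \dots$ in which all roles are simple.
Ontology $\On_t$ uses a concept name $L$, a role $S$, and a role $R_j$ for each
$j$ in a finite set $J_t$. For a \emph{side} $\sigma \in \{+,-\}$, let $L^+ =
L$ and $L^- = \neg L$, and let $R^+ = R$. The ontology consists of
\[
R_j \sub S \;\; (j \in J_t), \qquad \exists S^\sigma.\top \sub L^\sigma, \qquad
L^\sigma \sub \mathsf{Hub}_t^\sigma \sqcup \mathsf{Leaf}_t^\sigma
\qquad (\sigma \in \{+,-\}).
\]
These concepts are determined by a family $\Phi_t^\sigma$ of subsets of $J_t$
and a function $w_t^\sigma : J_t \to \{0, \dots, t\}$.
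\begin{itemize}
\item $\mathsf{Leaf}_t^\sigma$ says that there is exactly one
$S^\sigma$-neighbour, and that the set of all $j$ for which $\exists
R_j^\sigma.\top$ holds belongs to $\Phi_t^\sigma$.
\item $\mathsf{Hub}_0^\sigma = \bot$. For $t \geq 1$, concept
$\mathsf{Hub}_t^\sigma$ says that there are exactly $2t$ $S^\sigma$-neighbours
and, for each $j \in J_t$, exactly $w_t^\sigma(j)$ $R_j^\sigma$-neighbours.
\end{itemize}
Let $J_0 = \{0, \dots, k\}$, let $\Phi_0^+$ and $\Phi_0^-$ contain the subsets
of even and odd size, respectively, and let $w_0^\sigma = 0$.

To obtain $J_{t+1}$, we add to $J_t$ a grid of fresh \emph{$\sigma$-cells} for
each side $\sigma$. The grid has rows $\mathsf{row}_0^\sigma, \dots,
\mathsf{row}_{2t}^\sigma$ and two columns $\mathsf{col}_1^\sigma$ and
$\mathsf{col}_2^\sigma$. We let $w_{t+1}^\sigma$ be $w_t^\sigma + 1$ on $J_t$,
one on the new $\sigma$-cells, and zero on the new $(-\sigma)$-cells. With
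$G_i^\sigma = \{j \in J_t \mid w_t^\sigma(j) \geq i\}$, we define the following
\emph{bundles} of subsets of $J_{t+1}$:
\begin{align*}
P^\sigma(F) &= \{(J_t \setminus F) \cup \mathsf{row}_0^\sigma\} \cup
  \{G_i^\sigma \cup \mathsf{row}_i^\sigma \mid 1 \leq i \leq 2t\}
  && \text{for } F \in \Phi_t^\sigma, \\
P^\sigma(\mathsf{hub}) &= \{J_t \cup \mathsf{col}_1^\sigma,\;
  \mathsf{col}_2^\sigma\} && \text{if } t \geq 1.
\end{align*}
Family $\Phi_{t+1}^{-\sigma}$ consists of all members of the bundles for side
$\sigma$.

To \emph{attach} a bundle to an element means to give the element one fresh
$S^\sigma$-neighbour for each member $X$, connected also by the $R_j^\sigma$
with $j \in X$. Direct counting shows the following.
\begin{itemize}
\item[($*$)] Attaching $P^\sigma(F)$ yields the counts of
$\mathsf{Hub}_{t+1}^\sigma$ exactly if the element had one $S^\sigma$-neighbour,
one $R_j^\sigma$-neighbour for each $j \in F$, and none for any other $j$.
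Attaching $P^\sigma(\mathsf{hub})$ yields these counts exactly if the element
had the counts of $\mathsf{Hub}_t^\sigma$ and no neighbours for the new cells.
\end{itemize}

We have $|J_t| = k + 1 + 4t^2$. Parity has Boolean formulas of quadratic size.
A formula for $\Phi_{t+1}^{-\sigma}$ consists of one copy of the formula for
$\Phi_t^\sigma$ with negated variables, a condition on the new cells, and
$O(t)$ explicitly listed sets. Thus, $\On_t$ has depth one and size polynomial
in $k$ and $t$.

\begin{lemma}
Each $\On_t$ is inconsistent.
\end{lemma}

\begin{proof}
In a model of $\On_t$, each element has an $S$-edge, and each $S$-edge joins
opposite sides. The \emph{set of} an $S$-edge consists of all $j$ such that the
edge is in $R_j$. In a model of $\On_0$, both ends of an edge are leaves, so
the set of the edge has both even and odd size, which is impossible.

Consider a model of $\On_{t+1}$; below, `cell' refers to the cells of $J_{t+1}
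\setminus J_t$. The edge of a leaf on side $-\sigma$ has $\sigma$-cells and no
$(-\sigma)$-cells. Hence, no edge joins two leaves, and so some hub exists. A
hub on side $\sigma$ has no $(-\sigma)$-cells on its edges, so an edge between
two hubs has no cells at all.

At a hub on side $\sigma$, each $\sigma$-cell occurs on exactly one edge. The
edges to leaves therefore partition the grid into rows and columns. Each row
meets each column, so the partition consists of all rows or of both columns.
Thus, the edges to leaves form a bundle. By ($*$), the remaining edges satisfy
$\mathsf{Leaf}_t^\sigma$ or $\mathsf{Hub}_t^\sigma$. The restriction of the
model to its hubs is therefore a model of $\On_t$, and the claim follows by
induction.
\end{proof}

\subsection{Interpretations That Miss One Role Inclusion}

For each $p \in J_0$, we define interpretations $I_p^t$, in which all names not
mentioned below are empty. The elements of $I_p^0$ are the subsets of $J_0$,
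and $L$ contains those of even size. Role $S$ connects each even set $F$ to the
symmetric difference of $F$ and $\{p\}$. For $j \neq p$, role $R_j$ contains
the $S$-edges whose ends contain $j$. Role $R_p$ is any bijection from the even
sets containing $p$ to the odd sets containing $p$. An element $F$ on side
$\sigma$ thus has one $S^\sigma$-neighbour, and it has one
$R_j^\sigma$-neighbour if $j \in F$ and none otherwise.

We obtain $I_p^{t+1}$ from $I_p^t$ by attaching the appropriate bundle to each
element, and placing the fresh neighbours on the opposite side. By ($*$), the
old elements become hubs and the fresh ones are leaves. Hence, $I_p^t$
satisfies all axioms of $\On_t$ except $R_p \sub S$. The domain of $I_p^t$ does
not depend on $p$, and neither do the edges that are not between two elements
of $I_p^0$.

Let $\tp_0(x)$ be the side of $x$. Let $\tp_{e+1}(x)$ consist of the side of
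$x$ and, for each role, the multiset of $\tp_e(y)$ over the neighbours $y$ of
$x$ along that role. Then $\tp_e(x)$ determines $\tp_{e'}(x)$ for $e' \leq e$,
and it determines which concepts of depth at most $e$ hold at $x$.

\begin{lemma}\label{lem:types}
For each element $x$, the value $\tp_{t+1}(x)$ in $I_p^t$ does not depend on
$p$.
\end{lemma}

\begin{proof}
The claim is clear for $t = 0$. For the step, write $\tp$ for the values in
$I_p^t$ and $\tp'$ for those in $I_p^{t+1}$. If $y$ is a fresh leaf attached to
$x$, then $\tp'_{e+1}(y)$ is determined by $\tp'_e(x)$ and the set of their
edge. Thus, it suffices to show that, for old elements $x$, the value
$\tp'_{e+1}(x)$ is a function of $\tp_e(x)$ that does not depend on $p$.

We use induction on $e$. For $e = 0$, all old elements on one side have the
counts of a hub, and their neighbours are on the opposite side. For the step,
assume we are given $\tp_{e+1}(x)$. For each role, it provides the values
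$\tp_e$ of the old neighbours of $x$, and hence their values $\tp'_{e+1}$. It
also provides $\tp_1(x)$, which determines the bundle attached to $x$, and
$\tp_e(x)$, which determines $\tp'_e(x)$. These give the values $\tp'_{e+1}$ of
the fresh neighbours. Together, this determines $\tp'_{e+2}(x)$.
\end{proof}

Let $\mathcal{C}$ be the set of all role inclusions and all concept inclusions
of depth at most $d+1$ that hold in at least one $I_p^d$. Then $\On_d \subseteq
\mathcal{C}$ and $\top \sub \bot \notin \mathcal{C}$. By Lemma~\ref{lem:types},
each concept inclusion in $\mathcal{C}$ holds in all $I_p^d$.

We next show that each role inclusion $Q \sub Q'$ in $\mathcal{C}$ fails in at
most one $I_p^d$. If $Q = Q'$, or if $Q$ is not one of $S$ and the $R_j$ with
$j \in J_0$ or their inverses, then its truth does not depend on $p$.
Otherwise, consider the elements of $I_p^0$. Each edge between them leads from
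an even to an odd set. The empty set has an $S$-neighbour but no
$R_j$-neighbour. Since $k \geq 2$, for all distinct $j$ and $j'$ in $J_0$, some
even set contains $j$ but not $j'$. Thus, the inclusion can only be $R_j \sub
S$ or $R_j^- \sub S^-$, and this fails only for $p = j$.

There are $k+1$ choices of $p$. Hence, any subset of $\mathcal{C}$ with at most
$k$ role inclusions holds in some $I_p^d$, and so do its consequences. By
induction, each $k$-derivation from $\On_d$ of depth at most $d+1$ stays inside
$\mathcal{C}$, and so it does not contain $\top \sub \bot$. \qed

\section{Proof of Theorem~\ref{thm:impossible}}

\subsection{Role Disjointness}

Let $\On$ consist of $\mathsf{Dis}(R_0,R_{k+1})$, the axioms $A \sub \exists
R_i.\top$ for $0 \leq i \leq k+1$, and
\[
R_{i-1} \sub S_i, \qquad R_i \sub S_i, \qquad A \sub \am{1}{S_i}{\top}
\qquad \text{for } 1 \leq i \leq k+1.
\]
An instance of $A$ has the same neighbour along all $R_i$, which violates
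disjointness. Hence, $\On \models A \sub \bot$.

Let $\mathcal{R}$ be the set of role axioms entailed by the role axioms of
$\On$. Each axiom in $\mathcal{R}$ is valid or is equivalent to one role axiom
of $\On$. To see this, take the one, two, or three elements that witness the
violation of any other role axiom, and close their edges under the inclusions
of $\On$. Let $G$ be a model of $\mathcal{R}$ that violates every role axiom
outside $\mathcal{R}$, obtained as a disjoint union of countermodels. We
interpret all concept names in $G$ as empty, and all individuals in $G$
arbitrarily.

For $1 \leq j \leq k+1$, let $I_j$ extend $G$ with elements $a_0$, $a_1$,
$b_0$, and $b_1$, and let $A^{I_j} = \{a_0,a_1\}$. We add to $R_i$ and $S_i$
the pairs $(a_0,b_0)$ and $(a_1,b_1)$ if $i < j$, and the pairs $(a_0,b_1)$ and
$(a_1,b_0)$ if $i \geq j$. Then $I_j$ satisfies all of $\On$ except $R_{j-1}
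\sub S_j$. By induction, a \SROIQ{} concept does not separate $a_0$ from $a_1$
or $b_0$ from $b_1$, and it has the same extension in all $I_j$.

Let $\mathcal{C}$ consist of $\mathcal{R}$ and the concept inclusions true in
the $I_j$. It contains $\On$, but not $A \sub \bot$. Any subset of
$\mathcal{C}$ with at most $k$ role axioms holds in some $I_j$, and so do its
consequences. A concept inclusion true in $I_j$ is in $\mathcal{C}$. A role
axiom true in $I_j$ is true in $G$, so it is in $\mathcal{C}$ too. Hence, each
$k$-derivation from $\On$ stays inside $\mathcal{C}$. \qed

\subsection{Nominals}

Choose $k \geq 1$ such that each instance of a rule of the calculus mentions at
most $k$ role names outside the concepts substituted for its concept variables.
Write $A_0$ for $\{o\}$, and let $\On$ consist of
\[
\{o\} \sub \al{2}{R_0}{A_k}, \qquad A_i \sub \exists R_i.A_{i-1}, \qquad
\top \sub \am{1}{R_i^-}{\top} \qquad \text{for } 1 \leq i \leq k.
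\]
In a model, $A_i$ has at most as many instances as $A_{i-1}$, so $A_k$ has at
most one. Thus, $\On$ is inconsistent.

We give each concept $C$ a value $[C] \subseteq \{0, \dots, k\}$. Let $[A_i] =
\{i\}$, let each nominal have the value $\{0\}$, and let all other concept
names and all $\mathsf{Self}$ concepts be empty. The Boolean connectives and
$\exists U$ are evaluated as usual. Let $x \in [\al{n}{R}{C}]$ if $\sum_{y \in
[C]} c(x,R,y) \geq n$, where the nonzero values of $c$ are
\[
c(0,R_0,k) = 2, \qquad c(k,R_0^-,0) = 1, \qquad
c(i,R_i,i-1) = c(i-1,R_i^-,i) = 1 \quad \text{for } 1 \leq i \leq k.
\]

For each $0 \leq j \leq k$, these counts are realised, for all roles but $R_j$,
by an interpretation $I_j$ with a surjection $f_j$ onto $\{0, \dots, k\}$. In
$I_0$, each point has one copy. In $I_j$ for $j \geq 1$, the points below $j$
have one copy and the others have two, and $R_0$ connects the copy of $0$ to
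both copies of $k$. For $i \geq 1$ with $i \neq j$, role $R_i$ is a bijection
from the copies of $i$ to the copies of $i-1$. All other roles are empty, and
all individuals denote the copy of $0$.

Call $C \sub D$ \emph{good} if $[C] \subseteq [D]$. Call a role axiom good if
it holds in some $I_j$ such that $R_j$ does not occur in it. In this case it
holds in all such $I_j$. Indeed, their reducts to the roles of the axiom have
the same connected components, up to isomorphism and multiplicity, and a role
axiom holds exactly if it holds in each component.

All axioms of $\On$ are good, and $\top \sub \bot$ is not. Consider an instance
of a rule with good premises. Replace each concept $C_X$ that was substituted
for a variable $X$ with a fresh concept name $X$. The result is again an
instance, so it is an entailment, and it omits some $R_j$. In $I_j$, interpret
each $X$ as $f_j^{-1}([C_X])$ and each other concept name $A$ as
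$f_j^{-1}([A])$. By induction, the extension of each concept in the new
instance is the preimage of the value of the corresponding original concept.
Thus, the new premises hold in $I_j$, so the new conclusion holds too, and the
original conclusion is good. Hence, only good axioms are derivable. \qed

\section{Proof of Theorem~\ref{thm:boolean}}

For soundness, only the last three rules need an argument. \rl{Double} counts
the $R$-edges from $C$ to $D$ in two ways. For \rl{Cover}, take $n+1$ instances
of $C$; each instance of $D$ is a $\neg R$-neighbour of one of them.
\rl{Parity} says that no graph of odd order is regular of odd degree.

For completeness, assume that $C_0 \sub D_0$ is not derivable from $\On$, and
consider only the names in this input. We build a countermodel. The first step
follows Fine (1972) and De Caro (1988), and the finite cases of the second step
are of the kind used by Otto (1997) for two-variable logic with counting.

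\subsection{Types and Their Counts}

Concepts modulo derivable equivalence form a Boolean algebra, and we now call
its ultrafilters \emph{types}. Let $\Gamma_0$ be a type containing $C_0 \sqcap
\neg D_0$. For types $\Gamma$ and $\Delta$ and a simple role $R$, we define the
following values in $\mathbb{N} \cup \{\infty\}$:
\[
n_R(\Gamma,C) = \sup\{n \mid \al{n}{R}{C} \in \Gamma\}, \qquad
n_R(\Gamma,\Delta) = \min_{C \in \Delta} n_R(\Gamma,C).
\]
By \rl{Base}, \rl{Mono}, \rl{Add}, \rl{Sub}, \rl{RProp}, and \rl{RAdd}, the
value $n_R(\Gamma,C)$ is finitely additive both in $C$ and in $R$. Finitely
many minima are attained by a common $C$, so $n_R(\Gamma,\Delta)$ is finitely
additive in $R$. Moreover,
\begin{equation}\label{eq:sum}
n_R(\Gamma,C) = \textstyle\sum_{\Delta \ni C} n_R(\Gamma,\Delta).
\end{equation}
Indeed, if the left side is infinite, then the concepts of finite value form an
ideal not containing $C$, and some type containing $C$ avoids this ideal. If it
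is finite and positive, we split $C$ into as many parts of positive value as
possible. Each part then lies in exactly one type of positive value, and this
type has the value of the part. The case of zero is immediate.

For any role $R$, write $\Gamma \,\overline{R}\, \Delta$ if $\exists R.C \in
\Gamma$ for all $C \in \Delta$. For simple $R$, this means $n_R(\Gamma,\Delta)
> 0$. By \rl{Inv}, it is equivalent to $\Delta \,\overline{R^-}\, \Gamma$. If
$\exists R.C \in \Gamma$, then $\Gamma \,\overline{R}\, \Delta$ for some
$\Delta \ni C$, because the concepts $D$ with $\exists R.D \notin \Gamma$ form
an ideal.

Let $a(\Delta) = n_U(\Gamma_0,\Delta)$, and let $W$ be the set of types with
$a(\Delta) > 0$. By \rl{Id} and \rl{Univ}, we have $\Gamma_0 \in W$. By
\rl{Univ} and \rl{Inv}, all types in $W$ contain the same concepts of the form
$\al{n}{U}{C}$. Thus, $n_U(\Gamma,\Delta) = a(\Delta)$ for each $\Gamma \in W$,
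and $\Gamma \,\overline{R}\, \Delta$ implies $\Delta \in W$. The domain of our
model has $a(\Gamma)$ copies of each $\Gamma \in W$, countably many if
$a(\Gamma) = \infty$.

\subsection{Labelling the Pairs}

A \emph{label} is now a conjunction that contains each simple role name, each
of their inverses, and $\id$ either positively or negatively. Fix $\Gamma,
\Delta \in W$, and let $a = a(\Gamma)$, $b = a(\Delta)$, $n_F =
n_F(\Gamma,\Delta)$, and $m_F = n_{F^-}(\Delta,\Gamma)$ for each label $F$. We
have $\sum_F n_F = b$ and $\sum_F m_F = a$, and $n_F > 0$ exactly if $m_F > 0$.
Furthermore,
\begin{equation}\label{eq:double}
a \cdot n_F \leq b \cdot m_F \quad\text{whenever $b$ and $m_F$ are finite,}
\end{equation}
and symmetrically. To see this, choose $C' \in \Gamma$ with $\am{m_F}{F^-}{C'}
\in \Delta$, and $D' \in \Delta$ with $\am{b}{U}{D'} \in \Gamma_0$. Let $D = D'
\sqcap \am{m_F}{F^-}{C'}$. For any finite $m \leq n_F$, the concept $C = C'
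\sqcap \al{m}{F}{D}$ is in $\Gamma$, and \rl{Double} applies to $C$ and $D$.

We label each pair $(x,y)$ of a copy of $\Gamma$ and a copy of $\Delta$, giving
$(y,x)$ the inverse label. Our aim is that each $x$ occurs in $n_F$ pairs with
label $F$, and each $y$ in $m_F$ of them. By \rl{Id}, labels containing $\id$
have the value zero if $\Gamma \neq \Delta$. If $\Gamma = \Delta$, exactly one
of them has a nonzero value; this value is one, and the label equals its
inverse. We give this label to all pairs $(x,x)$. The other pairs are labelled
as follows, with the copies of each type numbered from zero.

\begin{itemize}
\item \emph{$\Gamma \neq \Delta$, and $a$ and $b$ are finite.} By
\eqref{eq:double}, we have $a n_F = b m_F$. For $g = \gcd(a,b)$, there are thus
integers $c_F$ with sum $g$ such that $n_F = c_F b/g$ and $m_F = c_F a/g$. We
assign $c_F$ residues modulo $g$ to each $F$, and we label the pair $(i,j)$
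according to the residue of $i+j$.

\item \emph{$a$ is infinite and $b$ is finite.} By \eqref{eq:double}, we have
$m_F = \infty$ whenever $n_F > 0$. We assign $n_F$ residues modulo $b$ to each
$F$, and we label $(i,j)$ according to $i+j$. The opposite case is symmetric.

\item \emph{$\Gamma = \Delta$, and $a$ is finite.} By \eqref{eq:double}, we
have $n_F = n_{F^-}$. Some concept $C \in \Gamma$ satisfies $n_U(\Gamma_0,C) =
a$, and it belongs to no other type of $W$ by \eqref{eq:sum}. Applying
\rl{Parity} to $C$ shows that $a n_F$ is even for each $F = F^-$ that contains
$\neg\id$. The complete graph on the copies splits into perfect matchings if
$a$ is even, and into $2$-factors if $a$ is odd. We can thus split it into an
$n_F$-regular graph for each such $F$, and a $2n_F$-regular graph for each pair
$\{F,F^-\}$ with $F \neq F^-$. We orient each of the latter graphs along Euler
tours and use the label $F$ in the forward direction.

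\item \emph{$a$ and $b$ are infinite.} We first show that $n_{F_0} = m_{F_0} =
\infty$ for some $F_0$. Otherwise, let $R$ be the disjunction of all $F$ with
$n_F = \infty$. Then $m = n_{\neg R}(\Gamma,\Delta)$ and $n =
n_{R^-}(\Delta,\Gamma)$ are finite; let $D' \in \Delta$ and $C' \in \Gamma$
attain these minima. The \rl{Cover} rule applies to $C' \sqcap \am{m}{(\neg
R)}{D'} \in \Gamma$ and $D' \sqcap \am{n}{R^-}{C'} \in \Delta$, and it shows
that $b$ is finite, a contradiction.

We now carry out tasks of two kinds, each infinitely often. The first kind
gives a pair of distinct elements the label $F_0$ if the pair is still
unlabelled. The second kind considers an element and a label; if the element
has too few neighbours with this label, it is joined to a copy that has not
been used so far. No finite quota is ever exceeded, because $n_F > 0$ exactly
if $m_F > 0$. All quotas are met in the limit.
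\end{itemize}

\subsection{The Completeness Claim}

We interpret concept names and nominals according to the types; each nominal
has exactly one instance by \rl{Univ} and \eqref{eq:sum}. We interpret simple
role names according to the labels, and each non-simple role $S$ according to
$\overline{S}$. By induction, each concept holds exactly at the copies of the
types that contain it. For number restrictions on simple roles, this follows
from \eqref{eq:sum} and the labelling. For non-simple roles, it follows from
the properties of $\overline{S}$.

Hence, the concept inclusions of $\On$ hold, and $C_0 \sub D_0$ fails at the
copies of $\Gamma_0$. A label that contradicts an inclusion between simple
roles has the value zero by \rl{RProp} and \rl{Sub}, so it is never used.
Finally, each pair connected by a role $R$ has types related by $\overline{R}$.
Thus, \rl{Sub} and \rl{Chain} ensure that the remaining role axioms hold. \qed

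\end{document}
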